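# Constant-Factor Rounding for Stochastic Capacitated k-Median in Doubling and Minor-Free Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic capacitated k-median we are given m client sets with probabilities, and must open k facilities of capacity u before learning which set appears. The goal is to minimize the expected assignment cost. Anthony, Goyal, Gupta and Nagarajan gave an O(log n)-approximation. To our knowledge, no sublogarithmic ratio has been obtained since, even in the plane with u = 1.

We give a randomized constant-factor approximation for doubling and minor-free metrics. It violates neither the capacities nor the bound k, and its ratio is independent of n, m, k and u. It runs in polynomial time in the plane for every u, and in all these metrics for u = 1. Otherwise its running time is polynomial in m and quasi-polynomial in n and the aspect ratio.

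The main step is a rounding theorem. In these metrics, every fractional placement has an unbiased integral rounding that increases the expected cost of serving integral demands by only a constant factor. For half-integral placements we prove this in every metric.

## 1 Introduction

We are given a metric space (V, d), a capacity u, a bound k ≤ |V|, and client sets S₁, …, S_m with probabilities p_i > 0. Each S_i has at most ku clients, and several clients may share a point. Let n bound |V| and every |S_i|; we may assume u ≤ n. For F ⊆ V, let T_i(F) be the least total distance of an assignment of S_i to F in which no facility receives more than u clients. The *stochastic capacitated k-median* problem asks for

$$\mathrm{Opt}=\min_{|F|=k}\ \sum_i p_i\,T_i(F).$$

Anthony et al. [1] introduced this problem and obtained an O(log n)-approximation by reverse greedy. Tree embeddings also give a logarithmic ratio, but their distortion is logarithmic already on the planar grid [4].

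The difficulty is that a scenario may use all the capacity in a large region. A rounding error inside that region must then travel a long way. Different scenarios fill different, overlapping regions, and one placement has to suit all of them.

### 1.1 Our Results and Techniques

**Theorem 1.1 (Stochastic Capacitated k-Median).** Suppose the metric has bounded doubling dimension, or is the shortest-path metric of a given weighted graph on V that excludes a fixed minor. There is a randomized algorithm that opens k distinct facilities, respects all capacities, and has cost O(Opt) with probability at least 1/2. The constant depends only on the dimension or the minor. The running time is

- (a) polynomial if u = 1;
- (b) polynomial for every u in the Euclidean plane;
- (c) exp(polylog(nA)) times a polynomial for every u, where A is the aspect ratio.

To state the rounding theorem we need three definitions.

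A *flow* h assigns nonnegative values to ordered pairs of points, called arcs. Its cost is |h| = Σ h(v,w)d(v,w), and div h is outflow minus inflow. For b ∈ ℝ^V, let

$$N(b)=\min\{|h| : b\le \operatorname{div}h\}.$$

This is the cost of shipping the positive part of b into its negative part. It is monotone, subadditive and convex, and it is finite exactly when b(V) ≤ 0.

A *proper rounding* of a ∈ ℝ^V is a random integer vector â with mean a, in which every coordinate and the total are rounded to their floor or ceiling.

A metric is *Δ-sparse* if for every r > 0 we can compute, in polynomial time, a family of sets of diameter at most r such that each point lies in at most Δ sets and each ball of radius r/Δ lies inside one set. Doubling metrics are O(1)-sparse: take the balls of radius r/2 around an r/4-net. Minor-free metrics are O(1)-sparse as well [2].

**Theorem 1.2 (Rounding).** Let the metric be Δ-sparse. Given a rational vector a, and integer vectors z₁, …, z_m with probabilities p_i and with z_i(V) ≥ a(V), one can sample in polynomial time a proper rounding â such that

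$$\sum_i p_i\,\mathbb E\,N(\hat a-z_i)\ \le\ \Delta^{O(1)}\sum_i p_i\,N(a-z_i).$$

By the minimax theorem, there is even a single proper rounding that works for all integer vectors z at once (Corollary 3.6).

**Theorem 1.3 (Half-Integral Rounding).** If a is half-integral, the conclusion of Theorem 1.2 holds in every metric, with factor 326.

For Theorem 1.3 we pair the fractional points in rounds, attending to the more likely scenarios first. Each round grows moats, and the rounds are arranged so that all the moats we charge to form one feasible dual solution.

For Theorem 1.2 it then suffices to round a to multiples of 1/M, for M = Δ^{O(1)}. We use a random hierarchy of clusters, but we do not route along it. Each cluster is rounded along the flow of a *guide*, a scenario with almost no spare capacity there. As a result each arc is charged O(1) times in total, instead of once per scale.

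Theorem 1.1 applies the rounding theorem twice. The first application rounds each scenario's demands to whole facility loads. The second rounds the facilities.

We do not obtain a constant ratio in general metrics, or for the min-max objective.

**Roadmap.** Section 2 treats half-integral vectors, and Section 3 proves the general rounding theorem. Section 4 applies it to capacitated k-median, and Section 5 lists what remains open.

### 1.2 Other Related Work

For one scenario in a general metric, the best ratio we know of in the literature is O(log k) [3]. Dai and Li [12] describe a constant ratio as the main open problem. Constant ratios are known with (1+ε)k facilities [20, 12], or with capacities enlarged by a factor 1+ε [6, 14, 12].

For one scenario in the metrics studied here, more is known than we prove. There is a PTAS in the plane, and there are quasi-polynomial schemes for doubling [9] and minor-free [10] metrics. Their dynamic programs record the flow across each boundary, so extending them directly takes time exponential in m. Our contribution is to handle any number of scenarios.

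Dehghani et al. [13] round fractional server configurations without loss on the line, and lose O(log n) in general metrics.

We borrow several tools:

- moat growing [17], including moats that grow for prescribed times [18];
- dependent and bit-by-bit rounding [16, 15];
- the passage from sparse covers to padded partitions [11];
- portals [5] and compressed descriptions of portal flows [9].

Geometric weight classes appear in [7], and building a solution from sampled scenarios appears in [19]. Reverse greedy for k-median was analyzed in [8].

## 2 Half-Integral Vectors

### 2.1 A Warm Up: Two Facts about Flows

The first fact is standard, and follows from total unimodularity.

**Fact 2.1.** Every rational circulation is a convex combination of polynomially many integral circulations that round each arc to its floor or ceiling. The combination can be computed in polynomial time. Arc values may be negative.

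We also need a local version of N. For a set Q with a number r_Q ≥ diam(Q), let

$$N_Q(b)=\min_{g\text{ a flow inside }Q}\ |g|+r_Q\sum_{v\in Q}(b-\operatorname{div}g)^+(v).$$

This too is monotone and subadditive.

**Lemma 2.2.** Suppose all entries of b are multiples of M, and σ ≥ 0 has total at most M/2. Then N(b) ≤ 2N(b − σ). The same holds for N_Q.

*Proof.* Scale so that M = 1, and take an optimal solution for b − σ. View it as a solution for b that sends σ to a free extra sink. Close it up into a circulation, with one arc leaving the extra sink, and sample a rounding using Fact 2.1. With probability at least 1/2 that arc carries nothing, and we have a solution for b. The expected cost is unchanged. ∎

### 2.2 From Pairings to Roundings

Let a be half-integral, and let P be its set of fractional points. We split P into pairs, with at most one point left over. For each pair, an independent fair coin decides which point is rounded up and which down. A leftover point gets its own coin. This is a proper rounding.

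Fix a scenario i and round the pairs one at a time. We maintain a flow h with a − z_i ≤ div h, where a is the current vector. The flow is an integral flow plus half a unit, in some direction, on each edge of a multiset J. Initially h is an optimal half-integral flow and J consists of its fractional arcs. The potential |h| + length(J)/2 therefore starts at no more than 2N(a − z_i).

Split J into closed walks and walks with pairwise distinct ends. Then div h is fractional exactly at the ends. If a is integral at an end v, the inequality at v has slack at least 1/2. We may then push half a unit along the walk towards v, which makes the walk integral and removes it from J. Closed walks are removed by pushing half a unit around them. Neither step increases the potential.

After these steps every walk joins two fractional points, which we call *tied*. Now round a pair {v, w}.

- If neither point is tied, then div h is integral at both, and h remains feasible.
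- Otherwise add half a unit on the edge vw to compensate for the rounding. Concatenate the walks that now meet, and remove walks as above. The potential grows by at most d(v,w).

No untied point ever becomes tied, and which points are tied does not depend on the coins. A leftover point is untied at the end, so rounding it is free. Hence

$$N(\hat a-z_i)\le 2N(a-z_i)+\sum\{d(v,w):\ v\text{ or }w\text{ is tied when they are paired}\}.\tag{2.1}$$

Let E_i be the matching on P formed by the ends of the walks that remain before any pair is rounded. Then

$$\Lambda:=\sum_i p_i\,\mathrm{length}(E_i)\le 2\sum_i p_iN(a-z_i).$$

An edge or pair *leaves* C ⊆ P if it has exactly one end in C. Let cut(C) be the probability over i that some edge of E_i leaves C.

Every later walk is a concatenation of initial walks and pairs. This gives the following.

**Observation 2.3.** If v is the only unpaired point of C and no pair leaves C, then v is tied with probability at most cut(C).

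### 2.3 Choosing the Pairs

We use moat growing on P. Clusters start as singletons. As time passes, each *active* cluster widens its moat at unit rate. The *radius* of a point is the total width of the moats around it. When two points in different clusters have radii summing to their distance, we merge the clusters and record that edge. Ties are broken by a fixed order on the edges.

The moats separating two points have total width at most their distance, with equality for a recorded edge. The process stops when one cluster remains or no further growth occurs.

Let θ_t = 9^{−t} and P₀ = P. The set P_t consists of the points still unpaired after round t.

> **Algorithm I (round t = 1, 2, …).**
>
> 1. Grow moats on all of P, starting afresh at time 0. A cluster C is
>    - *odd* if |C ∩ P_{t−1}| is odd;
>    - *low* if it is odd, cut(C) ≤ θ_t, and no earlier pair leaves it;
>    - *grounded* if it, or a cluster merged into it, is low.
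>
>    A cluster is active if it is odd, or grounded, or was an active ungrounded cluster at the same time in round t − 1.
> 2. Call the minimal low clusters *cores*. In each core, descend through odd subclusters to a single point, its *representative*.
> 3. Form a forest from the recorded edges, omitting those that merged two grounded clusters. Each tree contains one core, or is an even ungrounded cluster.
> 4. In each core, pair the points of P_{t−1} other than the representative. Separately, in each tree, pair the points of P_{t−1} outside the core, adding the representative if their number is odd. Each of these two pairings uses edge-disjoint paths of the forest.

Any even set of vertices in a tree can be paired by edge-disjoint paths, so Step 4 is possible.

Only representatives survive a round. By Observation 2.3, each point of P_t is tied with probability at most θ_t. We stop when P_t is empty or θ_t < min p_i. The remaining points are then untied in every scenario, and we pair them arbitrarily at no cost.

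Let A_t be the total length of the pairs made in round t. For an ungrounded cluster C, let y^t_C be its moat width in round t, and set y^t_C = 0 for all other sets. Put B_t = Σ_C y^t_C.

**Lemma 2.4.** A_t ≤ 4B_t.

*Proof.* Fix a tree and one of its two pairings, and let H be the union of the paths used. The length of H is the integral over time of the sum of the H-degrees of the active clusters.

At a given time, the tree is divided into subtrees. These are ungrounded clusters, together with at most one part lying in a grounded cluster. Contract the subtrees.

An ungrounded cluster of H-degree one contains an odd number of the points being paired. If it does not contain the representative, it is therefore odd. If it does, it is odd by Step 2. In both cases it is active.

Let α be the number of active ungrounded clusters in the tree. Apart from these and the grounded part, every node incident to H has degree at least two. Since H remains a forest, the α clusters and the grounded part have total degree at most 2(α+1) − 2 = 2α. Integrating, and summing over the trees and both pairings, gives the claim. ∎

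Grounded clusters never stop growing, although B_t does not count their moats. This is what makes the next lemma true.

**Lemma 2.5.** y^t_C ≥ y^{t−1}_C for every C. Any additional growth occurs while C is odd and not low.

*Proof.* Compare rounds t − 1 and t at equal times. We claim that no radius is larger in round t, and that radii are equal on the clusters that are currently ungrounded in round t − 1.

Clusters are the components of the graph joining points whose radii sum to at least their distance. So while the claim holds, each ungrounded cluster C of round t − 1 is also a cluster of round t, built by the same merges. We check that the claim persists.

- If C is active in round t − 1, it is active in round t by definition.
- If C is inactive in round t − 1, it contains no representative, because ungrounded clusters containing a representative are odd. So C misses P_{t−1} and is inactive in round t.
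- Points in grounded clusters of round t − 1 grow at the maximum rate.

Moreover, C is ungrounded in round t. A subcluster that is low in round t would contain a point of P_{t−1}. It would then have been odd, and hence low, in round t − 1.

Thus round t repeats all the ungrounded growth of round t − 1. Any other active ungrounded cluster is odd and not low. ∎

*Proof of Theorem 1.3.* Let Φ_t = Σ_C cut(C)(y^t_C − y^{t−1}_C), with y⁰ = 0. The sum of the Φ_t telescopes. In the last round, the moats that an edge leaves have total width at most its length. So Σ_t Φ_t ≤ Λ.

An odd cluster that is not low has cut(C) > θ_t or is left by an earlier pair. The moats that a pair leaves also have total width at most its length. By Lemma 2.5,

$$B_t\le\sum_{l\le t}\Phi_l/\theta_l+\sum_{l<t}A_l .$$

Multiply by θ_t, sum over t, and apply Lemma 2.4:

$$\sum_t\theta_tB_t\le\tfrac98\Lambda+\tfrac12\sum_t\theta_tB_t .$$

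Hence Σθ_tB_t ≤ 9Λ/4. The last term of (2.1), averaged over i, is at most Σ2θ_{t−1}A_t ≤ 72Σθ_tB_t ≤ 162Λ. The total factor is 2 + 324. ∎

## 3 Rounding Arbitrary Vectors

Let Γ be the least power of two that is at least 4Δ². Put μ = 2Γ³⁴ and M = 2μ.

**Theorem 3.1 (Coarse Scenarios).** If all entries of all z_i are multiples of M, then Theorem 1.2 holds with factor O(Γ²).

*Proof of Theorem 1.2.* Apply Theorem 3.1 to Ma and the vectors Mz_i. This rounds a to multiples of 1/M. Then apply Theorem 1.3 log₂M times, suitably scaled, halving the denominator each time. The composition is a proper rounding, and the total loss is O(Γ²)·326^{log₂M} = Δ^{O(1)}. ∎

We now prove Theorem 3.1. Fix optimal flows h_i and *slacks* s_i ≥ 0 with

$$a-z_i+s_i=\operatorname{div}h_i.$$

### 3.1 A Random Hierarchy

Scale so that all nonzero distances lie in (2, 2^L]. Balls B(v,ρ) are closed.

For each level 0 ≤ ℓ < L, take the sparse cover at scale r = 2^ℓ. Choose η uniformly in [r/2Δ, r/Δ], independently across levels. Assign each point v to the first set that contains B(v,η). This gives a partition 𝒫_ℓ with parts of diameter at most 2^ℓ.

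If ρ ≤ r/2Δ, the ball B(v,ρ) meets only parts coming from sets that contain v. It is split only if η is within ρ of the distance from v to the complement of such a set. Therefore:

- **(P1)** A ball of radius ρ is split by 𝒫_ℓ with probability at most Γρ/2^ℓ.
- **(P2)** A ball of radius 2^ℓ/Γ meets at most Γ parts of 𝒫_ℓ.

The *clusters* of level ℓ are the parts of the common refinement of 𝒫_ℓ, …, 𝒫_{L−1}, and for them we set r_Q = 2^ℓ. They form a tree with singleton leaves and with root V at level L. Any reference to a higher level means the root. By (P1), points v and w lie in different clusters of level ℓ with probability at most 2Γd(v,w)/2^ℓ.

Call level x *good* for v if at most 34 of the partitions 𝒫_ℓ with ℓ ≥ x split B(v, 2^x/Γ). By (P2), this ball then meets at most Γ³⁴ clusters of level x. Let R(v,ℓ) = 2^x, where x is the first good level with 2^x ≥ 16Γ·2^ℓ. For a cluster Q of level ℓ, let R_Q = min_{v∈Q} R(v,ℓ).

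**Lemma 3.2.** For all v, w and ℓ,

$$\mathbb E\big[R(v,\ell)\cdot\mathbf 1\{v,w\text{ lie in different clusters of level }\ell\}\big]\le 64\Gamma^2d(v,w).$$

*Proof.* Condition on one partition 𝒫_{ℓ′} with ℓ′ ≥ ℓ. Let x₀, …, x₁ be the first H ≥ 1 candidate levels.

For every other partition 𝒫_l, let Z_l count the candidates x ≤ l for which 𝒫_l splits B(v,2^x/Γ). These balls are nested, so (P1) gives

$$\Pr[Z_l\ge g]\le 2^{\,1-g-(l-x_1)^+}\qquad(g\ge1).$$

Thus 𝔼 2^{Z_l/2} ≤ 1 + 5·2^{−(l−x₁)⁺}, and Z_l = 0 for l < x₀. By independence, 𝔼 2^{ΣZ_l/2} ≤ e^{5H+5} ≤ e^{10H}.

If none of the H candidates is good, then ΣZ_l ≥ 34H. This has probability at most e^{10H}2^{−17H} ≤ 4^{−H}. So the conditional expectation of R(v,ℓ) is at most 32Γ·2^ℓ. Multiply by the probability that 𝒫_{ℓ′} separates v and w, and sum over ℓ′ ≥ ℓ. ∎

### 3.2 The Algorithm

Scenario i is *tight* at Q if its slack within distance r_Q of Q is less than μ. Tightness passes to subclusters. Let f(Q) be the total probability of the scenarios that are tight at Q.

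The *class* of Q is the integer τ with 2^{−τ} ≤ f(Q) < 2^{1−τ}, or ∞ if f(Q) = 0. Classes do not decrease going up the tree. We use three more terms.

- A *block* is a maximal connected set of clusters of one class.
- The *head* of a block is its top cluster.
- The *pieces* of a head are its maximal proper descendants that are heads or leaves.

For a head S of finite class τ, let 𝓑(S) be the set of scenarios that are tight at S but at no ancestor of class at least τ+2. Its probability is at least 2^{−τ} − 2^{−τ−1} = 2^{−τ−1}.

> **Algorithm II.**
>
> 1. Sample the hierarchy.
> 2. For each block, with head S, sample a *guide* j ∈ 𝓑(S) with probability proportional to p_j. A block of class ∞ takes any guide.
> 3. Process the non-leaf heads S from the top down. With j the guide of S, form the following circulation on an extra node ∗ and the clusters from S down to its pieces.
>    - Each cluster Q receives a(Q) from its parent, or from ∗ if Q = S.
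>    - Each piece C receives s_j(C) from ∗ and sends z_j(C) to ∗.
>    - Each arc of h_j that crosses the boundary of a piece is included, with an end outside S replaced by ∗.
>
>    Sample a rounding by Fact 2.1, conditioned on the value â(S) if it has already been chosen. The rounded arc into Q defines â(Q).

The conditioning preserves all marginals, because only one distribution on the floor and ceiling of a(S) has mean a(S). So every â(Q) is an unbiased rounding of a(Q) to its floor or ceiling. In particular, â is proper.

The rounded arcs ĥ of the guide have mean h_j and satisfy

$$(\hat a-z_j)(C)\le\operatorname{div}\hat h(C)\quad\text{for every piece }C\text{ of }S.\tag{3.1}$$

Since z_i(Q) is an integer, we also have, for every i and Q,

$$\mathbb E\,[(\hat a-z_i)(Q)]^+=[(a-z_i)(Q)]^+\le\text{the flow of }h_i\text{ leaving }Q.\tag{3.2}$$

### 3.3 The Cost of One Scenario

In this subsection the hierarchy and the guides are fixed. Let in_i(Q) be the cost of the arcs of h_i inside Q. Let ∂_i(Q) be the flow of h_i crossing the boundary of Q in either direction, and put

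$$\kappa_i(Q)=\mathrm{in}_i(Q)+r_Q\,\partial_i(Q).$$

Note that N_Q(± div h_i) ≤ κ_i(Q).

The first lemma says that serving a tight scenario nearly serves every other scenario.

**Lemma 3.3.** If j is tight at Q, then N_Q(z_j − z_i) ≤ 2κ_i(Q) + 2κ_j(Q) for every i.

*Proof.* We have z_j − z_i − s_j ≤ div h_i − div h_j, and s_j(Q) < M/2. Apply Lemma 2.2. ∎

For a cluster Q of finite class whose block has head S and guide j, define

$$\lambda(Q)=\kappa_j(Q)+\sum_C\kappa_j(C),$$

where C ranges over the pieces of S strictly below Q.

**Lemma 3.4.** With this notation,

$$\mathbb E\,N_Q(\hat a-z_j)\le3\lambda(Q)+5\sum_{\text{heads }S'\text{ strictly below }Q}\lambda(S').$$

*Proof.* At a leaf C, (3.2) gives 𝔼N_C(â − z_i) ≤ κ_i(C) for every i. This settles the case where Q is a leaf.

Otherwise, use an optimal flow for N_C(â − z_j) in each piece C below Q. Add the arcs of ĥ inside Q, and pay r_Q for each unit of ĥ that leaves Q.

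By (3.1), the remaining positive mass in C, together with the flow arriving in C, fits into the remaining negative mass and the departing flow. Moving it within C costs at most r_C per unit. For the remaining positive mass, this is already included in N_C. Hence

$$\mathbb E\,N_Q(\hat a-z_j)\le\kappa_j(Q)+\sum_C\big(\kappa_j(C)+\mathbb E\,N_C(\hat a-z_j)\big).$$

If C is a leaf, use the bound above. Otherwise C is a head with its own guide j′, and Lemma 3.3 gives

$$N_C(\hat a-z_j)\le N_C(\hat a-z_{j'})+2\kappa_j(C)+2\lambda(C).$$

The claim follows by induction. ∎

Let 𝒲_i be the family of maximal clusters at which i is tight. Errors that escape these clusters can be absorbed by nearby slack.

**Lemma 3.5.** For every scenario i,

$$\mathbb E\,N(\hat a-z_i)\le|h_i|+\sum_{Q\in\mathcal W_i}\Big(\mathbb E\,N_Q(\hat a-z_i)+\kappa_i(Q)+2R_Q\,\partial_i(Q)\Big).$$

*Proof.* Complete h_i to a circulation by sending div h_i(Q) to each cluster Q from its parent. By Fact 2.1 there is a random integral flow g with mean h_i such that |div g(Q) − div h_i(Q)| < 1 for all clusters Q. Put ξ = â − z_i − div g. Then

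$$\xi(Q)<2-s_i(Q)\quad\text{for every cluster }Q.\tag{3.3}$$

Also 𝔼N_Q(ξ) ≤ 𝔼N_Q(â − z_i) + κ_i(Q), and 𝔼[ξ(Q)]⁺ ≤ ∂_i(Q) by (3.2). So it suffices to prove

$$N(\xi)\le\sum_{Q\in\mathcal W_i}\big(N_Q(\xi)+2R_Q[\xi(Q)]^+\big).$$

Partition V into *cells*: the members of 𝒲_i and the leaves at which i is not tight. Such a leaf has slack at least μ, so ξ is negative there by (3.3). Within each Q ∈ 𝒲_i, cancel positive against negative mass until only one sign remains. This costs at most N_Q(ξ). If the root is a cell we are done, since ξ(V) ≤ 0.

It remains to ship the mass of each positive cell Q to negative mass within distance 2R_Q. We verify Hall's condition for an arbitrary family 𝒳 of positive cells.

For Q ∈ 𝒳, let v_Q ∈ Q attain R_Q, and consider the ball B(v_Q, R_Q/4Γ). Its radius is at least 4r_Q. So it contains Q, and it contains slack at least μ, because i is not tight at the parent of Q.

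Choose a disjoint subfamily of these balls greedily, in order of decreasing radius, and let 𝒳′ be the corresponding cells. The larger balls B(v_Q, R_Q/Γ), for Q ∈ 𝒳′, cover every cell of 𝒳. For each Q ∈ 𝒳′, take the clusters of level log₂R_Q that meet its larger ball. There are at most Γ³⁴ of them. Let U be the union of all these clusters.

Each of these clusters is the root or is not tight for i, so U is a union of cells. Also U is a disjoint union of at most Γ³⁴|𝒳′| clusters. By (3.3),

$$\xi(U)\le 2\Gamma^{34}|\mathcal X'|-\mu|\mathcal X'|=0.$$

Thus the negative mass in U is at least the positive mass of 𝒳. Each point of U is within distance 2R_Q of all points of some Q ∈ 𝒳′. This is Hall's condition. ∎

### 3.4 Adding Up

*Proof of Theorem 3.1.* Let ω(Q) be the probability over i that Q ∈ 𝒲_i. Below the root, ω(Q) = f(Q) − f(parent of Q).

Apply Lemma 3.5. In each Q ∈ 𝒲_i, switch from z_i to the guide by Lemma 3.3, and then apply Lemma 3.4. A head S lies below a member of 𝒲_i with probability at most f(S). So, up to a constant factor, Σp_i𝔼N(â − z_i) is at most

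$$\sum_ip_i\Big(|h_i|+\sum_{Q\in\mathcal W_i}R_Q\,\partial_i(Q)\Big)\;+\;\sum_Q\omega(Q)\lambda(Q)+\sum_{\text{heads }S}f(S)\lambda(S).\tag{3.4}$$

Clusters of class ∞ contribute nothing.

We now average over the hierarchy. Which clusters are charged depends on the hierarchy, so we compare them with quantities that do not. For a point v, let ρ_i(v) ∈ [0,∞] be the least radius of a ball around v with s_i-mass at least μ. Let F_v(r) be the probability over i that ρ_i(v) > r.

For v ∈ Q, tightness implies r_Q < ρ_i(v), and 2r_Q < ρ_i(v) implies tightness. Hence

$$F_v(2r_Q)\le f(Q)\le F_v(r_Q).\tag{3.5}$$

*The scenario's own term.* A non-root cluster Q ∈ 𝒲_i containing v satisfies r_Q < ρ_i(v) ≤ 4r_Q. So only two fixed levels are possible. Applying Lemma 3.2 at both ends of each arc bounds the first sum in (3.4) by O(Γ²)Σp_i|h_i| in expectation.

*The guide terms.* Consider a block with head S and class τ. Along any chain in the block, the values ω(Q) sum to less than 2^{1−τ}. A scenario j ∈ 𝓑(S) is the guide with probability at most 2^{τ+1}p_j. After averaging over the guides, the last two sums in (3.4) are therefore at most a constant times

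$$\sum_jp_j\sum_{S:\,j\in\mathcal B(S)}\Big(\mathrm{in}_j(S)+\sum_Q\gamma_S(Q)\,r_Q\,\partial_j(Q)\Big),$$

where

$$\gamma_S(Q)=\mathbf 1\{Q\text{ is }S\text{ or a piece of }S\}+2^\tau\omega(Q)\,\mathbf 1\{Q\text{ is in the block of }S\}\le3 .$$

Fix j and a point v. By the definition of 𝓑, at most two heads S containing v have j ∈ 𝓑(S). So the terms in_j(S) sum to at most 2|h_j|.

For the boundary terms, let Q_r be the non-root cluster containing v with r_Q = r. We claim that

$$\sum_{S:\,j\in\mathcal B(S)}\gamma_S(Q_r)\le\gamma_r$$

for numbers γ_r that do not depend on the hierarchy and have sum O(1). An arc between v and w crosses the boundary of Q_r with probability at most 2Γd(v,w)/r. So the claim bounds the boundary terms by O(Γ)|h_j| in expectation, which finishes the proof.

To prove the claim, put ρ = min(ρ_j(v), 2^{L+2}). Only scales r < ρ contribute. Take γ_r = 6 for the four scales in [ρ/16, ρ).

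Suppose a head S of class τ contributes at a scale r < ρ/16. Its block contains Q_r or the parent of Q_r, so (3.5) gives 2^{1−τ} > F_v(ρ/4). On the other hand, j is tight at the cluster containing v whose scale lies in [ρ/4, ρ/2). Since j ∈ 𝓑(S), that cluster has class at most τ+1, so 2^{−τ−1} ≤ F_v(ρ/4). Thus τ takes one of at most two fixed values.

For each of these values, (3.5) gives the following.

- If Q_r = S, then F_v(r) ≥ 2^{−τ} > F_v(4r). This allows at most two scales.
- If Q_r is a non-leaf piece, then F_v(r) ≥ 2^{1−τ} > F_v(4r). This allows two more scales, and the leaf scale adds one.
- If Q_r is in the block, then ω(Q_r) ≤ G(r) − G(4r), where G = min(F_v, 2^{1−τ}). These bounds telescope to at most 2^{2−τ}.

Together these prove the claim. ∎

**Corollary 3.6.** In a Δ-sparse metric, every rational vector a has a proper rounding with 𝔼N(â − z) ≤ Δ^{O(1)}N(a − z) for all integer vectors z.

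*Proof.* The proper roundings of a form a polytope, and each z with z(V) ≥ a(V) imposes a linear constraint on it. Theorem 1.2 satisfies any finite convex combination of these constraints. The minimax theorem then satisfies any finite set of them, and compactness satisfies them all. ∎

## 4 Application to Stochastic Capacitated k-Median

Let q_i be the vector of client counts of S_i, and identify facility sets with 0/1 vectors X. By flow integrality, T_i(X) = u·N(q_i/u − X).

### 4.1 Unit Capacities

Minimize Σp_iN(q_i − x) over x ∈ [0,1]^V with x(V) = k. This is a linear program of value at most Opt.

Apply Theorem 1.2 with a = −x and z_i = −q_i. Since the rounding is proper, −â is a 0/1 vector with exactly k ones. Its expected cost is at most Δ^{O(1)}Opt. Markov's inequality gives Theorem 1.1(a).

### 4.2 Arbitrary Capacities

For u > 1 the vectors q_i/u are fractional, so we round them first. This requires an algorithm for a single scenario with facility prices.

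**Theorem 4.1 (Reduction to One Scenario).** Let the metric be Δ-sparse. Suppose there are functions T̃_i ≥ T_i, with finite values of polynomial bit length, and an oracle that minimizes T̃_i(X) + ⟨π, X⟩ over X ∈ {0,1}^V for any prices π ≥ 0. Then a randomized polynomial-time oracle algorithm finds k facilities whose cost, with probability at least 4/5, is at most

$$\Delta^{O(1)}\min_{|X|=k}\sum_ip_i\tilde T_i(X).$$

*Proof.* Call this minimum W. Consider the configuration LP whose variables are a vector x ∈ [0,1]^V with x(V) = k and, for each i, a distribution of sets X_i with 𝔼X_i ≤ x. Its objective is Σp_i𝔼T̃_i(X_i), and its value is at most W. The oracle separates the dual. So the ellipsoid method finds an optimal solution with polynomial support.

*Rounding the demands.* For each i, apply Theorem 1.2 to a = q_i/u, using the distribution of X_i as the family of integer vectors. Call the result q̂_i. By convexity and monotonicity of N,

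$$\mathbb E\,N(\hat q_i-x)\le\mathbb E\,N(\hat q_i-X_i)\le\Delta^{O(1)}\,\mathbb E\,\tilde T_i(X_i)/u,$$

where X_i is independent of q̂_i.

Draw K = (10mnu)² independent copies q̂_{i1}, …, q̂_{iK}, and let q̄_i be their mean. Each coordinate has variance at most 1/4, so 𝔼‖q̄_i − q_i/u‖₁ ≤ n/(2√K). With probability at least 9/10,

$$\|\bar q_i-q_i/u\|_1\le 1/(2u)\quad\text{for all }i.\tag{4.1}$$

*Rounding the facilities.* Apply Theorem 1.2 to a = −x and the vectors −q̂_{il}, with probabilities p_i/K. This is allowed because q̂_{il}(V) ≤ k. We obtain a 0/1 vector X̂ with k ones such that

$$\mathbb E\sum_{i,l}\frac{p_i}{K}N(\hat q_{il}-\hat X)\le\Delta^{O(1)}W/u .$$

The entries of q_i/u − X̂ are multiples of 1/u. Under (4.1), Lemma 2.2 with σ = (q_i/u − q̄_i)⁺ and convexity give

$$T_i(\hat X)\le 2u\,N(\bar q_i-\hat X)\le\frac{2u}{K}\sum_lN(\hat q_{il}-\hat X).$$

Markov's inequality completes the proof. ∎

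*Proof of Theorem 1.1(c).* We use the following result, due to Talwar [21] for doubling metrics and to Cohen-Addad et al. [10] for minor-free graphs. One can efficiently sample a graph of treewidth polylog(nA) whose distances dominate d and are at most 2d in expectation.

Let T̃_i be the assignment cost in this graph. Then 𝔼W ≤ 2·Opt, so W ≤ 20·Opt with probability at least 9/10.

The oracle is dynamic programming over a tree decomposition. For each vertex of the current bag, it records the net outflow along the edges processed so far, an integer in [−n, n]. When a vertex is forgotten, it decides whether to open that vertex and checks its capacity. This takes time exp(polylog(nA)), apart from arithmetic on the prices. ∎

### 4.3 The Plane

We use the ℓ∞ norm, which loses only a constant factor. Theorem 1.1(b) follows from Theorem 4.1 and the next lemma.

**Lemma 4.2.** In the plane there are functions T̃_i with T_i ≤ T̃_i ≤ O(T_i) that have a polynomial-time oracle.

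*Proof.* We define T̃_i(X) as the least cost of a *plan* for X.

*Plans.* A plan first chooses a value D among the pairwise distances, including 0. If D = 0, every client must be served at its own point, at cost zero.

Otherwise, join points at distance at most D, and treat each connected component separately. Snap its points to the lattice of spacing D/n. Choose a shifted complete quadtree whose leaves are centered at lattice points. There are polynomially many shifts and squares, and H = O(log n) levels.

Place H equally spaced portals on the boundary of each square Q. An *interface* b_Q is an integer vector on these portals with two properties:

- its total lies in [−2n, 2n];
- for some integer 1 ≤ δ ≤ 2n, its first H − 1 entries are δ times an integer vector of ℓ₁-norm at most 2H.

There are only n^{O(1)}2^{O(H)} = n^{O(1)} interfaces per square.

The plan chooses an interface for each square, with zero at the root. For each leaf it also chooses an integer load of at most n, which may not exceed u times the number of facilities of X in the leaf.

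An internal square pays the cost of transporting the sum of its children's interfaces to its own interface, as signed measures. The two totals must agree. A leaf pays in the same way, with the children's sum replaced by its client count minus its load, placed at its center. The plan pays an additional D.

These transports add up to an assignment for the snapped points, and the extra D pays for undoing the snapping. So T_i ≤ T̃_i. Dynamic programming over interfaces minimizes plan cost plus facility prices in polynomial time. In each leaf, it opens the cheapest facilities that cover the load.

*A cheap plan exists.* Take an optimal assignment for X, and let D ≤ T_i(X) be its longest connection. Route each client along a monotone lattice path. The total length is O(T_i(X)).

Let β_Q be the signed measure of the crossings of the boundary of Q, and let c_Q ≤ 2n be their number. Averaging over shifts shows that, for some choice of shifts,

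$$\sum_Q \mathrm{side}(Q)\,c_Q=O(H)\,T_i(X).$$

If the β_Q could be used as interfaces, internal squares would pay nothing and leaves would pay at most the length of the paths.

To turn β_Q into an interface, move each crossing to the next portal. With δ = max(1, ⌈c_Q/H⌉), round the first H − 1 prefix sums down to multiples of δ, and keep the total unchanged. The first H − 1 entries now have ℓ₁-norm at most c_Q + Hδ ≤ 2Hδ, so the result is an interface.

Each prefix sum changed by at most c_Q/H. Hence the result is within transport cost O(side(Q)c_Q/H) of β_Q. Each such error is paid at Q and at its parent, for a total of O(T_i(X)). ∎

## 5 Open Problems

Sparse covers enter the rounding theorem only through Theorem 3.1. If that theorem held in all metrics with a constant M and a constant loss, then Theorem 1.3 would extend the rounding theorem to all metrics. The unit-capacity algorithm and Theorem 4.1 would extend with it.

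The quasi-polynomial time in Theorem 1.1(c) comes only from the single-scenario oracle, so a faster oracle would remove it.

Finally, our bounds control expectations only. The min-max objective would need a concentration bound, which we do not prove.
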